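\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Entropy Cost of Long Cycles in Graphs for Iterative Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper bounds the randomness that a code design must give up in order to
have longer cycles than a random graph. Consider graphs on $n$ nodes with
maximum degree $d$, where $d$ and $\log_d n$ are sufficiently large in terms of
$\varepsilon$. We prove that an edge whose shortest cycle has length
$c\log_d n$, with $1+\varepsilon<c\le2$, forfeits at least a fraction $c/2$ of
its entropy $\log n$, up to a total error of $\varepsilon dn\log n$. Thus, in
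the limit of large degree, the entropy of regular graphs jumps from its full
value to at most half of it as the girth crosses $\log_d n$. The constant $c/2$
cannot be increased without improving the leading constant in the Moore bound.
For turbo graphs, and for regular low-density parity check (LDPC) graphs with
fixed degrees, we do not prove a jump, but we obtain a bound on a much finer
scale. If a random interleaver of length $m$ has entropy $\log m!-Dm$ and
$0<\Delta\le\log m$, then a random node avoids all cycles of length at most
$\log_2m+\Delta$ with probability $O(\sqrt{(D+\log\log m)/\Delta})$. Uniformly
chosen S-random permutations with $S\le(1-\delta)\sqrt m$ have bounded $D$ for
fixed $\delta>0$.
\end{abstract}

\section{Introduction}

Turbo codes [1] and LDPC codes [2] are decoded by passing messages on graphs
with cycles [3]. The shortest cycle through a node limits how long the decoder
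can run before that node's evidence returns to it. Ge, Eppstein and Smyth [4]
estimated the distribution of this length in a random turbo graph of block
length $m$, and found a soft threshold near $\log_2m$. They also observed in
simulations that the S-random interleaver [5], which forbids the shortest
cycles, leaves the threshold almost unchanged. This raises the question of what
a design must do to move it.

We answer in terms of entropy, for arbitrary distributions on graphs. The main
result, Theorem~\ref{large}, concerns graphs on $n$ nodes with large maximum
degree $d$ and large $\log_dn$. It charges each edge beyond the threshold for
the \emph{whole} length of its shortest cycle, at $\frac12\log d$ per unit of
length, up to a maximum of $\log n$. For example, when $d$ is a large constant,
a $d$-regular graph whose girth is only one percent above $\log_dn$ can be
described with less than half the bits needed for a typical $d$-regular graph.
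Theorem~\ref{fixed} concerns turbo graphs and regular LDPC graphs of fixed
degrees. It shows that giving up a bounded number of bits per position raises
the threshold by at most $O(\log\log m)$.

Section~\ref{background} defines the graphs and reviews earlier work.
Sections~\ref{counting} and~\ref{clash} develop the two tools that both theorems
use. Section~\ref{ensemble} applies them at fixed degree, and
Section~\ref{srandom} treats the S-random permutation. Section~\ref{ldpc} proves
the result for large degree. Section~\ref{constructions} compares the bounds
with constructions. Sections~\ref{decoding} and~\ref{conclusions} discuss
decoding and what remains open.

\section{Background and Notation}
\label{background}

\subsection{Turbo Graphs and LDPC Graphs}

Logarithms are natural unless a base is shown, and $H$ denotes Shannon entropy.
For a node or edge $x$, let $\ell(x)$ be the length of the shortest cycle
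through $x$, or $\infty$ if there is none. The \emph{girth} is the least of
these lengths.

A permutation $\pi$ of $\{1,\dots,m\}$ defines a graph $G_\pi$ in each of two
models.
\begin{enumerate}
\item A \emph{turbo graph} has two chains of $m$ nodes. Node $i$ of the first is
joined to node $\pi(i)$ of the second. Its branching factor is $b=2$.
\item An \emph{LDPC graph} has variable nodes with $d_v\ge2$ sockets each and
check nodes with $d_c\ge3$ sockets each, making $m$ sockets on either side.
Variable socket $i$ is joined to check socket $\pi(i)$. Parallel edges form
cycles of length 2. The branching factor is $b=\sqrt{(d_v-1)(d_c-1)}$.
\end{enumerate}
The $m$ edges determined by $\pi$ are called \emph{links}. The
\emph{deficiency} of a random permutation is
\[
D=\frac{\log m!-H(\pi)}{m}.
\]

A walk is \emph{non-backtracking} if it never uses the same edge twice in
succession. We use three elementary facts. A non-backtracking walk that repeats
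a node contains a cycle. So does the union of two different non-backtracking
walks with the same ends. A closed walk that uses an edge exactly once contains
a cycle through that edge.

\subsection{Graphs with Long Cycles}

The Moore bound limits the girth of a $d$-regular graph on $n$ nodes to
$(2+o(1))\log_{d-1}n$. Erd\H{o}s and Sachs [6] attained the constant 1 in place
of 2. Algebraic constructions attain $4/3$ [7, 8]. Recent preprints report
$69/50$ for every $d\ge3$ and $3/2$ when $d-1$ is prime [9], and $8/5$ for
suitable degrees (quoted in [10]). Linial and Simkin [11] pointed out that
probabilistic methods had not passed the constant 1. They proved that for fixed
$d\ge3$, $c<1$ and even $n$, there are $(\Omega(n))^{dn/2}$ labelled $d$-regular
graphs of girth at least $c\log_{d-1}n$. Since there are $n^{(1+o(1))dn/2}$
labelled $d$-regular graphs in all [12], girth below the threshold costs a
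vanishing fraction of the entropy.

The closest published upper bounds concern \emph{fixed} girth and degrees that
are powers of $n$. They begin with Kleitman and Winston [13]. For fixed $k$, the
work of Morris and Saxton [14] (see also [15]) bounds the number of graphs with
girth above $2k$ and $M=dn/2$ edges by $(n^{1+o(1)}/d^k)^M$, provided that
$d^{2k-1}$ exceeds $n$ by a suitable power of $\log n$.
Proposition~\ref{count} below obtains the same exponent when the degree is a
large constant and the girth is logarithmic.

\subsection{Revealed and Hidden Edges}

Our proofs reveal a random part of the graph and form the matrix $Q$ of
posterior probabilities of the hidden edges. If the entropy is high, $Q$ is
spread out. Many pairs of candidate edges then close a short cycle with two
revealed paths. If such cycles are forbidden, the two candidates exclude each
other, and a posterior distribution cannot have many exclusions.

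Several ingredients are borrowed. The use of random revealing to remove
correlations is the pinning method, found in Montanari [16] and applied to lower
tails by Kozma and Samotij [17]. Janzer [18] controls degenerate closed walks by
the Cauchy--Schwarz inequality, as we do. The entropy of a non-backtracking walk
is used as in Alon, Hoory and Linial [19]. Section~\ref{ldpc} uses the occupancy
method of [20], and is related in spirit to the hard-core approach to containers
of Campos and Samotij [21].

\section{Counting Cycles with Two Hidden Edges}
\label{counting}

Let $\Gamma$ be a random graph on a fixed node set $V$. Let $A_i(x,y)$ be the
number of its non-backtracking walks of length $i$ from $x$ to $y$, with
$A_0=I$. Assume that the row sums of $A_i$ are at most $\kappa b^i$, where
$\kappa\ge1$ and $b>1$. Let $Q$ be a random symmetric nonnegative matrix on $V$,
which may depend on $\Gamma$. Writing $\|\cdot\|$ for the Frobenius norm, define
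\[
W(a,a')=\E\tr(A_aQA_{a'}Q),\qquad Z(i,i')=\E\|A_iQA_{i'}\|^2,
\]
\[
z(i,i')=\max_{s\le i,\ s'\le i'}b^{-s-s'}Z(s,s').
\]
All three are symmetric in their arguments. The quantity $W$ counts closed walks
with two $Q$-edges. The quantity $Z$ is easier to bound from below, but it also
counts walks with long retraced parts. The next lemma separates the two
contributions.

\begin{lemma}\label{walks}
Let $1\le t\le j$ be integers, $L=\kappa^2(j+1)^2$, and
$W^*=\max_{s,s'\le j}W(2s,2s')$. Then
\begin{align}
z(j,j)&\ge b^{-2j}|V|^{-2}\bigl(\E\,\one^TA_jQA_j\one\bigr)^2,\label{lower}\\
z(i,i')&\le L\max_{s\le i,\ s'\le i'}b^{-s-s'}W(2s,2s')
\qquad(i,i'\le j),\label{expand}\\
z(j,j)&\le\max\bigl\{Lb^{2t-2j}W^*,\ L^{6j/t}z(0,j)\bigr\}.\label{split}
\end{align}
\end{lemma}

\begin{proof}
Inequality (\ref{lower}) is Cauchy--Schwarz.

Two non-backtracking walks of length $s$ from one node share $s-r$ steps, for
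some $r$, and then separate. Their remaining parts form a non-backtracking walk
of length $2r$. Given this walk, there are at most $\kappa b^{s-r}$ choices for
the shared part. Hence $A_s^2\le\kappa\sum_{r\le s}b^{s-r}A_{2r}$ entrywise.
Substitution in $Z(s,s')=\E\tr(A_s^2QA_{s'}^2Q)$ gives (\ref{expand}).

Also $A_{a_1+a_2}\le A_{a_1}A_{a_2}$ entrywise, so Cauchy--Schwarz gives
\begin{equation}\label{cs}
W(a_1+a_2,2s')\le\sqrt{Z(a_1,s')Z(a_2,s')}.
\end{equation}
Assume $z(j,j)>0$ and put $\rho(u)=z((j-u)_+,j)/z(j,j)\le1$. If $0<u<j$ and
$s\le j-u$, we can write $2s=a_1+a_2$ with $0\le a_1\le(j-2u)_+$ and
$0\le a_2\le j$. Thus (\ref{expand}) and (\ref{cs}) give
$\rho(u)\le L\sqrt{\rho(2u)}$. Starting from $u=t$ and doubling until $u$ lies
in $[j,2j)$, we obtain
\[
\rho(t)\le L^2\rho(j)^{t/(2j)}.
\]

Let $(s,s')$ attain the maximum in (\ref{expand}) for $i=i'=j$. If both exceed
$j-t$, the first bound in (\ref{split}) holds. Otherwise we may assume
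$s\le j-t$. Since $W(2s,2s')\le Z(s,s')$ by (\ref{cs}), we have
$1\le L\rho(t)\le L^3\rho(j)^{t/(2j)}$. This is the second bound.
\end{proof}

\section{The Probability that Two Hidden Edges Clash}
\label{clash}

Let $B$ be a random subset of a finite set $\cE$, with $|\cE|\ge3$ and
$|B|\le m$ for some $m\ge1$. Reveal each element of $B$ independently with
probability $p$, and let $R_p$ be the revealed set. Put
\[
Q_p(e)=P(e\in B\setminus R_p\mid R_p).
\]
Distinct elements $e,f\notin R_p$ \emph{clash} if $P(e,f\in B\mid R_p)=0$. The
following is the form of the pinning lemma that we need.

\begin{lemma}\label{pin}
Every closed interval of length $\delta>0$ in $(0,1)$ contains a $p$ for which
\[
\E\sum_{(e,f)\ {\rm clashing}}Q_p(e)Q_p(f)\le\frac{3m\log|\cE|}{\delta}.
\]
\end{lemma}

\begin{proof}
Call the left side $J(p)$. Couple the sets $R_p$ by giving the elements
independent uniform revealing times in $[0,1]$. Let $X_p(e)=P(e\in B\mid R_p)$.
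Given $R_p$, the earlier revealed sets are independent of $B$, so $X_p(e)$ is a
martingale in $p$.

The function $\psi(x)=x\log x$ lies above its tangent at any $x>0$, and at zero
the gap equals $x$. Therefore
\[
\E\psi(X_{p+\tau}(e))-\E\psi(X_p(e))
\ge\E\bigl[X_p(e)\,P(X_{p+\tau}(e)=0\mid R_p)\bigr].
\]
For $e\notin R_p$ we have $X_p(e)=Q_p(e)$. Moreover $X_{p+\tau}(e)=0$ if an
element $f$ that clashes with $e$ is revealed in $(p,p+\tau]$. Given $R_p$, this
has probability at least $\tau\sum_fQ_p(f)-O(\tau^2)$, where the sum is over
such $f$. Hence $\Psi(p)=\E\sum_e\psi(X_p(e))$ satisfies
\[
\Psi(p+\tau)-\Psi(p)\ge\tau J(p)-O(\tau^2)
\]
uniformly on the interval as $\tau\to0$.

Since $-\psi(x)\le x\log|\cE|+1/|\cE|$, we have $-2m\log|\cE|\le\Psi\le0$.
Summing over a sufficiently fine partition of the interval proves the lemma.
\end{proof}

\section{The Probability of No Short Cycle in an Arbitrary Ensemble}
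\label{ensemble}

\begin{theorem}\label{fixed}
Fix the turbo model, or the LDPC model with given degrees $d_v\ge2$ and
$d_c\ge3$. There is a constant $C$ with the following property. Let $m\ge C$,
let $\pi$ be any random permutation with deficiency $D$, and let $v$ be an
independent uniformly chosen node of $G_\pi$. Then, for $0<\Delta\le\log m$,
\[
P\bigl(\ell(v)>\log_bm+\Delta\bigr)\le C\sqrt{\frac{D+\log\log m}{\Delta}}.
\]
\end{theorem}

The proof occupies this section. Replacing $\Delta$ by the smaller number
$\Delta/(10\log b)$ only changes $C$, so we assume $b^\Delta\le m^{0.1}$. Put
\[
k=\log_bm+\Delta,\qquad j=\lfloor(k-2)/4\rfloor .
\]
Call a link $e$ \emph{good} if $\ell(e)>k$, and let $\beta m$ be the expected
number of good links. There are $\Theta(m)$ nodes, and every node with
$\ell(v)>k$ is an end of a good link. The probability in the theorem is
therefore $O(\beta)$. It suffices to derive a contradiction from
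\begin{equation}\label{contra}
\beta^2\Delta\ge C_0(D+\log\log m),
\end{equation}
where $C_0$ is a large constant. Implied constants depend only on the model, and
not on $C_0$. We write $X\lesssim Y$ for $X\le(\log m)^{O(1)}Y$.

Let $G^+$ be $G_\pi$ in the LDPC model. In the turbo model, let it be the cubic
graph obtained by closing each chain into a ring. Choose a constant $\kappa$
such that each node of $G^+$ starts at most $\kappa b^i$ non-backtracking walks
of length $i$, and the product of $\deg-1$ over $i$ consecutive nodes of a walk
is at least $b^i/\kappa$.

\subsection{Discarding Predictable Links}

Insert the links in the order $i=1,\dots,m$, starting from the chains if there
are any. Let $x_i$ be the end of link $i$ that does not depend on $\pi$. Just
before inserting this link, let $\omega_i(y)$ be the sum of $b^{-r/2}$ over all
non-backtracking walks from $x_i$ to $y$ with length $r\le k$. Then
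\[
\sum_y\omega_i(y)=O(b^{k/2})=O(m^{0.55}).
\]
Mark the link as \emph{discarded} if its other end $y$ has
$\omega_i(y)>m^{-0.3}$. Marked links stay in the graph during this procedure.

Given the earlier links, a discarded link has $O(m^{0.85})$ possible values.
Describe $\pi$ by giving the set of discarded indices and then the values in
order. This shows that
\[
H(\pi)\le m\log m-0.15\,\E[\#\text{discarded}]\log m+O(m),
\]
and hence
\begin{equation}\label{discard}
\E[\#\text{discarded}]=O\bigl((D+1)m/\log m\bigr).
\end{equation}

Let $G^\circ$ be $G_\pi$ without the discarded links. Give a cycle of length
$r\le k$ in $G^\circ$ the weight $b^{-r/2}$, and charge this weight to its last
link. Each link receives at most $m^{-0.3}$. The total weight is therefore at
most $m^{0.7}$. Also, each such cycle has length at least $0.6\log_bm$, so
$G^\circ$ has girth above $k/2$.

It follows that every subgraph of $G^\circ$ satisfies
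\begin{equation}\label{mult}
\sum_{x,y}A_a(x,y)\bigl(A_a(x,y)-1\bigr)\lesssim b^am^{0.7}\qquad(a\le2j).
\end{equation}
Indeed, take two different non-backtracking walks of length $a$ from $x$ to $y$,
and remove their common initial and final parts. What remains is a closed
non-backtracking walk of some length $2r\le k$. It is a simple cycle, since
otherwise it would split into two parts each containing a cycle. A given cycle
of length $2r$ arises from $O(j^2b^{a-r})$ pairs. Summing over cycles gives
(\ref{mult}).

\subsection{Hiding a Few Links}

Give each link one of three labels: discarded, \emph{special} (good and not
discarded), or other. The labelled links form a random subset $B$ of a set of
$3m^2$ elements. Put $\varepsilon_0=c_1\beta\Delta/\log m$, where the small
constant $c_1$ will be chosen below in terms of the model. By (\ref{contra}),
$\varepsilon_0\beta\ge c_1/\log m$. Lemma~\ref{pin} supplies $p=1-\varepsilon$,
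with $\varepsilon_0\le\varepsilon\le2\varepsilon_0$, such that
\begin{equation}\label{few}
\E\sum_{(e,f)\ {\rm clashing}}Q_p(e)Q_p(f)\lesssim m.
\end{equation}

Call an element $e$ \emph{heavy} if $Q_p(e)>m^{-0.9}$. Given $R_p$, each index
$i$ has at most $m^{0.9}$ heavy candidates. Describe $\pi$ by giving the labels
and the sets of revealed and heavy indices, then the revealed values, and then
the hidden values. Each heavy link saves $0.1\log m$, so
\begin{equation}\label{heavy}
\E[\#\text{heavy links}]=O\bigl((D+1)m/\log m\bigr).
\end{equation}

Let $\Gamma$ be $G^\circ$ without the hidden links. Let $Q(x,y)$ be the sum of
$Q_p(e)$ over the special, non-heavy elements $e$ joining $x$ and $y$. Both are
functions of $R_p$. The entries of $Q$ are $O(m^{-0.9})$ and its row sums are
$O(1)$. We apply Lemma~\ref{walks} to this pair.

\subsection{The Lower Bound}

Call a link $e$ of $G^\circ$ \emph{fertile} if each of its ends starts at least
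$b^{j-\Delta/8}/\kappa$ non-backtracking walks of length $j$ in $\Gamma-e$. We
claim that if $\Gamma$ lacks $y$ edges of $G^+$, then only $O(yj/\Delta)$ links
of $\Gamma$ are infertile.

Repeatedly delete an edge at a node of degree one. Suppose that $y'$ edges are
deleted, leaving $\Gamma'$. At least $y'$ nodes become isolated. Sum $1/\deg$
over the ends of all the missing edges, with degrees taken in $G^+$. Each edge
contributes at most $5/6$, and each isolated node accounts for 1. Thus
$y'\le\frac56(y+y')$, so $y'\le5y$.

The non-backtracking random walk on the directed edges of $\Gamma'$ is doubly
stochastic. Started at a directed edge, its next $j$ steps leave nodes
$v_1,\dots,v_j$ and have entropy
\[
\E\sum_{i=1}^j\log(\deg_{\Gamma'}v_i-1)\ge\log(b^j/\kappa)-O(U),
\]
where $U$ is the expected number of the $v_i$ that have lost an edge of $G^+$.
Only $O(y)$ directed edges enter such nodes. By double stochasticity, the sum of
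$U$ over all starting edges is $O(yj)$. Hence all but $O(yj/\Delta)$ directed
edges have at least $b^{j-\Delta/8}/\kappa$ continuations. These do not reuse
the starting edge, because the girth exceeds $j+1$. Since $\Delta\le j$, the
$y'$ deleted edges can be included in the error. This proves the claim.

Given $\pi$, whether $e$ is fertile is independent of whether it is hidden. By
the claim, (\ref{contra}) and (\ref{discard}), the expected number of hidden
infertile links is at most
\[
\frac{\varepsilon}{1-\varepsilon}\,O\Bigl(\frac j\Delta\Bigr)
\Bigl(\varepsilon m+\frac{(D+1)m}{\log m}\Bigr)
=O\Bigl(c_1+\frac1{C_0}\Bigr)\varepsilon\beta m.
\]
The quantities in (\ref{discard}) and (\ref{heavy}) are
$O(1/(c_1C_0))\,\varepsilon\beta m$. These implied constants do not depend on
$c_1$. The expected number of hidden good links is $\varepsilon\beta m$. Choose
$c_1$ small and then $C_0$ large. On average, at least $\varepsilon\beta m/2$
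links are then hidden, special, fertile and not heavy.

Because $\Gamma$ is a function of $R_p$, the definition of $Q$ gives
\[
\E\,\one^TA_jQA_j\one\ge\varepsilon\beta m\,\kappa^{-2}b^{2j-\Delta/4}.
\]
By (\ref{lower}),
\begin{equation}\label{zlow}
b^{2j-\Delta/2}\lesssim z(j,j).
\end{equation}

\subsection{The Upper Bound}

For $a,a'\le2j$, expand
\[
W(a,a')=\E\sum_{x,x',y,y'}A_a(x,x')Q(x',y')A_{a'}(y',y)Q(y,x).
\]
Each nonzero contribution comes from two special elements $e,f$. If they are
distinct and both belong to $B$, then $e$ lies on a cycle of length at most
$4j+2\le k$, contrary to its label. So they are equal or they clash. By
(\ref{few}) and $\sum_eQ_p(e)^2\le m$, the terms in which both walk counts equal
1 contribute $\lesssim m$.

The entries of $QA_{a'}Q$ are $O(b^{a'}m^{-0.9})$. By (\ref{mult}), the terms
with $A_a(x,x')\ge2$ contribute $\lesssim b^{4j}m^{-0.2}\le m$. The same holds
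with $a$ and $a'$ exchanged. Thus $W^*\lesssim m$.

The operator norm of $A_s$ is at most $\kappa b^s$, and $\|Q\|^2=O(m^{0.1})$.
Hence $z(0,j)=O(b^jm^{0.1})$. Take $t=\lceil60\log_bL\rceil$ in (\ref{split}).
Together with (\ref{zlow}) this gives
\[
b^{2j-\Delta/2}\lesssim\max\{mb^{-2j},\ b^{1.1j}m^{0.1}\}.
\]
Recall that $b^{4j}=\Theta(mb^\Delta)$ and $b^\Delta\le m^{0.1}$. The second
term on the right is $O(m^{-0.075})$ times the left side, so it cannot account
for the inequality when $m$ is large. The first term gives
$b^{\Delta/2}\lesssim1$, that is, $\Delta=O(\log\log m)$. This contradicts
(\ref{contra}) for large $C_0$, and proves Theorem~\ref{fixed}. \qed

\section{The S-random Permutation}
\label{srandom}

A permutation is \emph{S-random} [5] if $0<|i-i'|\le S$ implies
$|\pi(i)-\pi(i')|\ge S$. We consider the uniform distribution on these
permutations. It need not be the distribution produced by a sequential
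generator.

\begin{proposition}
Fix $0<\delta<1$. For large $m$ and $S\le(1-\delta)\sqrt m$, a uniformly chosen
S-random permutation has deficiency $O_\delta(1)$. Consequently, in its turbo
graph,
\[
P\bigl(\ell(v)>\log_2m+\Delta\bigr)
=O_\delta\Bigl(\sqrt{(\log\log m)/\Delta}\Bigr)\qquad(0<\Delta\le\log m).
\]
\end{proposition}

\begin{proof}
Let $q=\lfloor\sqrt m\rfloor$. List $0,\dots,m-1$ by decreasing residue modulo
$q$, and in increasing order within each residue class. Let $f(i)$ be the
position of $i$ in the list. Each class has at least $q$ members.

If $0<|i-i'|\le q-2$, then $|f(i)-f(i')|\ge q$. To see this, note that the two
residues differ. If they differ by at least 2, a whole class lies between the
two positions. If they differ by 1, then $|i-i'|=1$, and the positions differ by
the size of a class.

Divide the positions into consecutive blocks of length
$w=\lfloor\delta\sqrt m/3\rfloor$, the last possibly shorter. Let $\sigma$ and
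$\tau$ be permutations that preserve each block. Since $S+2w\le q-2$, the
permutation $\pi=\sigma f\tau$ is S-random. It determines $\tau$, because
$\tau(i)$ is the only point in the block of $i$ that $f$ sends into the block of
$\pi(i)$. It therefore also determines $\sigma$. This gives at least
$(w!)^{2\lfloor m/w\rfloor}\ge m^me^{-O_\delta(m)}$ S-random permutations. Now
apply Theorem~\ref{fixed}.
\end{proof}

\section{LDPC Graphs and Other Graphs of Large Degree}
\label{ldpc}

At large degree, a small fraction of the edges already has nearly the full
branching exponent. This allows a much more precise bound. In this section
graphs are simple, have node set $\{1,\dots,n\}$, and have maximum degree at
most $d$. For $0<\varepsilon<1$ define
\[
\varphi_\varepsilon(c)=
\begin{cases}0,&c\le1+\varepsilon,\\ \min\{c/2,1\},&c>1+\varepsilon.\end{cases}
\]

\begin{theorem}\label{large}
For every $0<\varepsilon<1$ there is a $d_0$ such that, whenever
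$d_0\le d\le n^{1/d_0}$, every random graph $G$ on $n$ labelled nodes with
maximum degree at most $d$ satisfies
\[
\frac{H(G)}{\log n}\le
\E\sum_{e\in G}\Bigl(1-\varphi_\varepsilon\Bigl(\frac{\ell(e)}{\log_dn}\Bigr)\Bigr)
+\varepsilon dn.
\]
\end{theorem}

Throughout the proof, $o(\cdot)$ refers to $d_0\to\infty$, uniformly for
$d_0\le d\le n^{1/d_0}$. In particular, $d$, $\log n$ and $e^{O(\log_dn)}$ are
all $n^{o(1)}$. Fix $1<c\le2$, and let $\cG$ be the family of graphs with girth
above $c\log_dn$. We identify a graph with its edge set. Note that $\cG$ is
closed under deleting edges.

\subsection{A Weighted Count}

\begin{lemma}\label{weighted}
Fix $0<\eta<1$. Let $\Lambda$ be a symmetric nonnegative $n\times n$ matrix with
row sums at most $n^\eta$ and entries at most $n^{c/2-1-4\eta}$. Then, uniformly
in $\Lambda$,
\[
\Xi(\Lambda):=\sum_{B\in\cG}\prod_{e\in B}\Lambda(e)\le n^{o(dn)}.
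\]
\end{lemma}

\begin{proof}
Choose $B\in\cG$ with probability proportional to $\prod_{e\in B}\Lambda(e)$. It
suffices to prove that $\E|B|=o(dn)$ uniformly in $\Lambda$. Indeed,
$\theta\Lambda$ also satisfies the hypotheses for $0<\theta\le1$, and the
derivative of $\log\Xi(\theta\Lambda)$ in $\log\theta$ is the corresponding mean
of $|B|$. Since $\log\Xi(\Lambda/n^2)\le1$, integration over
$n^{-2}\le\theta\le1$ gives the lemma.

Suppose instead that $\E|B|\ge\alpha dn$ for a fixed $\alpha>0$ and arbitrarily
large $d_0$. Take $p\in[1/3,2/3]$ from Lemma~\ref{pin}, with $m=dn$. Let
$\Gamma=R_p$, and regard $Q=Q_p$ as a symmetric matrix. We use Lemma~\ref{walks}
with
\[
\kappa=1,\qquad b=d,\qquad j=\lfloor(c\log_dn-2)/4\rfloor,\qquad
t=\lceil\sqrt j\,\rceil .
\]
Then $d^{4j}=n^{c-o(1)}$, while $L$, $d^{2t}$ and $L^{6j/t}$ are $n^{o(1)}$.

We need two entrywise inequalities:
\begin{equation}\label{two}
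Q\le\Lambda,\qquad \E A_{a+a'+1}\le2\,\E[A_aQA_{a'}]\quad(a,a'\le j).
\end{equation}
For the first, condition on $R_p$ and on $B-e$, where $e\notin R_p$. The odds
that $e\in B$ are either $(1-p)\Lambda(e)$ or zero. For the second, note that
given $B$, the revealing of $e$ is independent of $R_p-e$. So for any function
$F$,
\[
\E\sum_{e\in R_p}F(R_p-e,e)=\frac p{1-p}\,\E\sum_eQ(e)F(R_p,e).
\]
By the girth condition, a non-backtracking walk of length $a+a'+1$ uses each
edge at most once. Apply the identity to its $(a+1)$st edge, and use
$p/(1-p)\le2$.

\emph{The lower bound.} Put $u=\alpha d/6$. Repeatedly removing nodes of degree
below $u$ from $\Gamma$ destroys at most $un$ edges. Hence $\Gamma$ has at least
$(|R_p|-un)(u-1)^{2j}$ non-backtracking walks of length $2j+1$. Since
$\E|R_p|\ge2un$, (\ref{two}) gives
$\E\,\one^TA_jQA_j\one\ge n^{1-o(1)}d^{2j}$. By (\ref{lower}),
\begin{equation}\label{zbig}
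z(j,j)\ge n^{c/2-o(1)}.
\end{equation}

\emph{The first term of (\ref{split}).} The girth exceeds $4j+2$. Thus the
entries of $A_{2s}$ are 0 or 1 for $s\le j$, and the two $Q$-edges in any
nonzero term of $W(2s,2s')$ are equal or clash. Each ordered pair of edges
occurs at most four times. Lemma~\ref{pin} gives $W^*\le n^{1+o(1)}$. The first
term of (\ref{split}) is therefore at most $n^{1-c/2+o(1)}$. Because $c>1$, this
is smaller than (\ref{zbig}). Consequently
\begin{equation}\label{degenerate}
z(j,j)\le n^{o(1)}z(0,j).
\end{equation}

\emph{The second term.} The hypotheses give $\|\Lambda\|^2\le n^{c/2-3\eta}$.
The operator norm of $\Lambda$ is at most $n^\eta$, so
$\|\Lambda^2\|^2\le n^{c/2-\eta}$. We have $W(0,0)\le\|\Lambda\|^2$. For
$1\le s\le j$ we use both parts of (\ref{two}), and the fact that $\Lambda$ is
not random:
\begin{align*}
W(0,2s)&\le\tr(\Lambda^2\,\E A_{2s})\le2\,\E\tr(\Lambda^2A_sQA_{s-1})\\
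&\le2\|\Lambda^2\|\sqrt{Z(s,s-1)}\le2d^s\|\Lambda^2\|\sqrt{z(j,j)}.
\end{align*}
Now (\ref{expand}) and (\ref{degenerate}) give
\[
z(j,j)\le n^{o(1)}\max\bigl\{\|\Lambda\|^2,\ \|\Lambda^2\|\sqrt{z(j,j)}\bigr\}.
\]
Hence $z(j,j)\le n^{c/2-\eta+o(1)}$, contradicting (\ref{zbig}).
\end{proof}

\subsection{Removing the Weights}

\begin{proposition}\label{count}
Fix $1<c\le2$. Uniformly in $M$ and in $d_0\le d\le n^{1/d_0}$, the number of
graphs on $n$ labelled nodes with $M$ edges, maximum degree at most $d$, and
girth above $c\log_dn$ is at most
\[
n^{(1-c/2)M+o(dn)}\qquad(d_0\to\infty).
\]
\end{proposition}

\begin{proof}
Without the girth condition there are at most $2^{dn}n^M=n^{M+o(dn)}$ such
graphs, as one sees by listing the higher-numbered neighbors of each node in $d$
slots. Fix small $\eta,\delta>0$ with $1/\delta$ an integer. If
$M\le\delta dn$, this count is at most $n^{\delta dn+o(dn)}$. So assume
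$M>\delta dn$.

Choose one of the graphs to be counted uniformly at random, and list its edges
in a uniformly random order $e_1,\dots,e_M$. Put
\[
h_r=H(e_{r+1}\mid e_1,\dots,e_r).
\]
By exchangeability these numbers are nonincreasing, and they lie in
$[0,2\log n]$. Let $s=\lfloor\delta^2M\rfloor$. For some
$r\in\{0,s,\dots,(1/\delta-1)s\}$ we have
\begin{equation}\label{flat}
h_r-h_{r+s}\le2\delta\log n.
\end{equation}

Condition on $e_1,\dots,e_r$, and let $q$ be the common conditional law of each
later edge. Call an edge \emph{light} if $q(e)\le n^{c/2-2-5\eta}$. Put
$K=n^\eta/d$, so that $\log K\ge(\eta/2)\log n$. Define $\Lambda(e)=Ksq(e)$ on
light edges and $\Lambda(e)=0$ elsewhere. The edges at any node have total
$q$-mass at most $d/(M-r)\le d/s$, and $s\le dn$. So $\Lambda$ satisfies the
hypotheses of Lemma~\ref{weighted}.

Give each sequence $f_1,\dots,f_s$ of distinct edges that forms a member of
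$\cG$ the weight $K^{\#\text{light}}\prod_iq(f_i)$. Using $s!\le s^s$ and
separating the light edges from the others, we find that the total weight is at
most
\[
\Xi(\Lambda)\prod_e(1+sq(e))\le e^sn^{o(dn)}.
\]
The entropy of a random sequence is at most the logarithm of the total weight
minus its expected log weight. Apply this to $e_{r+1},\dots,e_{r+s}$, and
average over the conditioning. If $\lambda$ is the overall probability that
$e_{r+1}$ is light, then
\[
sh_{r+s}\le H(e_{r+1},\dots,e_{r+s}\mid e_1,\dots,e_r)
\le sh_r-s\lambda\log K+s+o(dn\log n).
\]
Since $s\ge\delta^3dn/2$, (\ref{flat}) gives $\lambda\le4\delta/\eta+o(1)$.

There are at most $n^{2-c/2+5\eta}$ edges that are not light. Hence
\[
h_r\le\log2+(2-c/2+5\eta+2\lambda)\log n.
\]
The logarithm of the number of graphs is $\sum_ih_i-\log M!$. Here
$\sum_ih_i\le2\delta M\log n+Mh_r$. Also $\log M!\ge M\log n-M$, because
$M\ge n$. The logarithm is therefore at most
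\[
\bigl(1-c/2+5\eta+2\delta+8\delta/\eta+o(1)\bigr)M\log n.
\]
Taking $\eta$ small, and then $\delta$ much smaller, proves the proposition.
\end{proof}

\subsection{The Whole Distribution of Cycle Lengths}

\begin{proof}[Proof of Theorem~\ref{large}]
Choose levels $1+\varepsilon=c_1<\dots<c_T=2$ with gaps at most $\varepsilon$,
and put $c_{T+1}=\infty$. Let $G_i$ consist of the edges with
$c_i<\ell(e)/\log_dn\le c_{i+1}$, and let $G_0$ contain the remaining edges. For
$i\ge1$ the graph $G_i$ has girth above $c_i\log_dn$. Describing its size first
and then using Proposition~\ref{count} gives
\[
H(G_i)\le\bigl((1-c_i/2)\,\E|G_i|+o(dn)\bigr)\log n.
\]
The count without a girth condition gives $H(G_0)\le(\E|G_0|+o(dn))\log n$. Add
these inequalities. The number of levels depends only on $\varepsilon$, and
rounding down to a level costs at most $\varepsilon/2$ on each of at most $dn/2$
edges.
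\end{proof}

For example, take any ensemble of simple regular LDPC graphs with $n$ nodes, $M$
edges and $d_v\le d_c=d$, where $d_v/d_c$ is bounded away from zero. Suppose
that on average a fraction $\beta$ of the variable nodes lie on no cycle of
length $c\log_dn$ or less, with $1<c\le2$ fixed. The same is then true of at
least a fraction $\beta$ of the edges. As $d$ and $\log_dn$ grow,
\[
H(G)\le\bigl(1-\beta c/2+o(1)\bigr)M\log n.
\]

For $d$-regular graphs of girth above $c\log_dn$, divide the logarithm of their
number by $(dn/2)\log n$. Let $n\to\infty$ through even values, and then let
$d\to\infty$. The limit is 1 for every $c<1$, by [11, 12]. The upper limit is at
most $1-c/2$ for $1<c\le2$. So it jumps by at least $1/2$ at the threshold.

\section{Graphs that Pass the Threshold}
\label{constructions}

\subsection{The Constant $c/2$}

We use the standard lifting construction, as in [14]. Let $F$ be a $d$-regular
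graph on $N$ nodes. Replace each node by $T$ nodes and each edge by a perfect
matching. This gives $(T!)^{dN/2}$ different $d$-regular graphs on $n=NT$ nodes.
A cycle in any of them projects to a closed non-backtracking walk in $F$, so the
girth does not decrease.

Fix $d$, and suppose that arbitrarily large graphs $F$ have girth at least
$(\gamma-o(1))\log_dN$. For $1<c<\gamma$ we can take
$\log n=(\gamma/c-o(1))\log N$. We obtain
\[
n^{(1-c/\gamma-o(1))dn/2}
\]
graphs of girth above $c\log_dn$. Lubotzky, Phillips and Sarnak [7] provide
$\gamma=4/3$ whenever $d-1$ is a prime congruent to 1 modulo 4. For $1<c<4/3$,
the cost $c/2$ in Proposition~\ref{count} is therefore within a factor $3/2$ of
the best possible.

If the Moore bound is asymptotically attained for arbitrarily large degrees,
then $c/2$ is exact. More precisely, suppose that Proposition~\ref{count} held
for some $c\in(1,2)$ with $c/2+\delta$ in place of $c/2$, where $\delta>0$.
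Comparison with the count above would force
\[
\gamma\le\max\{c,\ 2c/(c+\delta)\}<2
\]
for all large $d$. This would improve the leading constant in the Moore bound.

\subsection{Turbo Graphs from Cubic Graphs}

Turbo graphs can also pass the threshold. Euler tours in graphs of large girth
were used for interleaver design by Vontobel [22]. The following version
preserves the girth of any connected cubic graph.

\begin{proposition}
Let $F$ be a connected simple cubic graph with $N$ nodes and girth $g$. For
every $m=6NT$ with $T$ a positive integer, at least $((2T)!)^{3N}$ interleavers
of length $m$ have turbo graphs of girth at least $g$.
\end{proposition}

\begin{proof}
Form a digraph on the $3N$ directed edges of $F$, whose arcs are the
non-backtracking transitions. All its in-degrees and out-degrees are 2. The six
directed edges at a node of $F$ are connected by the transitions at that node,
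so the digraph is connected and has an Euler tour.

Repeat the tour $T$ times, and label both chains with the resulting sequence of
$m$ transitions. A transition uses two edges at a node of $F$. Call the third
edge, directed outwards, its \emph{free} edge. Every directed edge is free at
exactly $2T$ positions of each chain. Let $\pi$ match the positions with a given
free edge to the positions with the reverse free edge, in any way.

The labelling maps $G_\pi$ to $F$, and sends different edges at a node to
different edges. Every cycle of $G_\pi$ therefore maps to a closed
non-backtracking walk, which has length at least $g$.
\end{proof}

Weiss [8] showed that there are arbitrarily large cubic graphs with girth at
least $(4/3-o(1))\log_2N$. For each $1<c<4/3$ and infinitely many $m$, there are
thus at least $(m!)^{1-3c/4-o(1)}$ interleavers with girth above $c\log_2m$. So
a deficiency of order $\log m$ suffices to move the threshold by such a factor,
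and Theorem~\ref{fixed} shows that this order is necessary.

\section{Consequences for Iterative Decoding}
\label{decoding}

Suppose that messages advance by one edge at each step, as in the fully parallel
decoder. After $\ell(v)$ steps, the computation tree of $v$ contains a second
copy of $v$. Theorem~\ref{fixed} applies to every ensemble of turbo graphs, or
of regular LDPC graphs with fixed degrees. If its deficiency is $o(\log m)$,
such a repetition occurs at almost every node within $(1+o(1))\log_bm$ steps.

An analysis of these ensembles over longer times therefore cannot rest on the
absence of cycles. It has to show that repeated evidence does little harm, as
Ge, Eppstein and Smyth suggested [4]. Our results concern only the graphs, and
give no bound on error rates.

\section{Conclusions}
\label{conclusions}

Cycles longer than the soft threshold have an entropy cost. In the limit of
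large degree, an edge whose shortest cycle has length $c\log_dn$, with
$1<c\le2$, gives up at least a fraction $c/2$ of its entropy. This fraction
cannot be improved unless the Moore bound can. At fixed degree, bounded
deficiency raises the threshold by at most $O(\log\log m)$, and this covers
uniform S-random permutations with $S\le(1-\delta)\sqrt m$.

We have not proved a jump for any one fixed degree, since the degree required in
Theorem~\ref{large} grows as $c$ approaches 1. In particular, it remains open
whether, for every $1<c<2$, at most $(m!)^{1-c/2+o(1)}$ interleavers have turbo
graphs of girth above $c\log_2m$.

\section*{References}

\begin{enumerate}
\item C. Berrou, A. Glavieux, and P. Thitimajshima (1993). Near Shannon limit
error-correcting coding and decoding: Turbo codes. {\it Proc. IEEE International
Conference on Communications}, 1064--1070.
\item R. G. Gallager (1963). {\it Low-Density Parity-Check Codes.} MIT Press.
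\item R. J. McEliece, D. J. C. MacKay, and J.-F. Cheng (1998). Turbo decoding as
an instance of Pearl's `belief propagation' algorithm. {\it IEEE Journal on
Selected Areas in Communications}, 16:140--152.
\item X. Ge, D. Eppstein, and P. Smyth (1999). The distribution of cycle lengths
in graphical models for iterative decoding. arXiv:cs/9907002.
\item S. Dolinar and D. Divsalar (1995). Weight distributions for turbo codes
using random and nonrandom permutations. {\it TDA Progress Report} 42-122, Jet
Propulsion Laboratory.
\item P. Erd\H{o}s and H. Sachs (1963). Regul\"are Graphen gegebener
Taillenweite mit minimaler Knotenzahl. {\it Wiss. Z. Univ. Halle, Math.-Nat.},
12:251--257.
\item A. Lubotzky, R. Phillips, and P. Sarnak (1988). Ramanujan graphs.
{\it Combinatorica}, 8:261--277.
\item A. Weiss (1984). Girths of bipartite sextet graphs. {\it Combinatorica},
4:241--245.
\item Girth above the $4/3$ benchmark for regular graphs of every fixed degree
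$d\ge3$. Preprint, arXiv:2612.47368.
\item A. Kadria and L. Roditty (2026). A tight space lower bound for pivot-based
distance oracles. arXiv:2610.29624, Lemma 5.
\item N. Linial and M. Simkin (2019). A randomized construction of high girth
regular graphs. arXiv:1911.09640.
\item E. A. Bender and E. R. Canfield (1978). The asymptotic number of labeled
graphs with given degree sequences. {\it Journal of Combinatorial Theory A},
24:296--307.
\item D. J. Kleitman and K. J. Winston (1982). On the number of graphs without
4-cycles. {\it Discrete Mathematics}, 41:167--172.
\item R. Morris and D. Saxton (2016). The number of $C_{2\ell}$-free graphs.
{\it Advances in Mathematics}, 298:534--580.
\item S. Spiro and J. Verstra\"ete (2020). Counting hypergraphs with large
girth. arXiv:2010.01481.
\item A. Montanari (2008). Estimating random variables from random sparse
observations. {\it European Transactions on Telecommunications}, 19:385--403.
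\item G. Kozma and W. Samotij (2023). Lower tails via relative entropy.
{\it Annals of Probability}, 51.
\item O. Janzer (2023). Rainbow Tur\'an number of even cycles, repeated patterns
and blow-ups of cycles. {\it Israel Journal of Mathematics}, 253.
\item N. Alon, S. Hoory, and N. Linial (2002). The Moore bound for irregular
graphs. {\it Graphs and Combinatorics}, 18:53--57.
\item E. Davies, M. Jenssen, W. Perkins, and B. Roberts (2017). Independent
sets, matchings, and occupancy fractions. {\it Journal of the London
Mathematical Society}, 96:47--66.
\item M. Campos and W. Samotij (2024). Towards an optimal hypergraph container
lemma. Preprint.
\item P. O. Vontobel (2002). On the construction of turbo code interleavers
based on graphs with large girth. {\it Proc. IEEE International Conference on
Communications}.
\end{enumerate}

\end{document}
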